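# A Direct Proof of the Intractability of Structural Most Specific Generalizations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kietz showed that the most specific generalization (MSG) of a set of Horn clauses can be exponentially long and is NP-hard to compute, even if every example has only two objects, described by unary predicates. We derive both statements from one observation: if each edge of a graph is turned into an example, the MSG lists the maximal independent sets of the graph. The proof needs no negative examples, no construction or reduction of the MSG, and no passage through graph matching. It reaches the original bound of $1+2^n(n+1)$ literals for $n$ examples.

**Keywords:** Inductive Logic Programming, Most Specific Generalization, Independent Sets.

## 1 Introduction

A bottom-up learner keeps everything that its positive examples have in common. The resulting hypothesis is their most specific generalization (MSG), also known as the least general generalization. The main result of Kietz [9] (Corollary 6 and the bound following it) is that this is infeasible already for very simple structural examples. Even with one linking relation, two objects per example and unary predicates, computing the MSG is NP-hard, and the reduced MSG can grow exponentially with the number of examples.

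Kietz reaches this result by comparing the logical approach of Plotkin [11] and Helft [8] with the graph matching approach of Haussler [7], and then importing Haussler's hardness theorem. We prove it from the definition of an MSG. Our examples have the same shape as his: two objects, each lacking one predicate. In his examples the pairs of missing predicates are disjoint. We let them overlap, so that they form the edges of an arbitrary graph. The MSG then displays the independent sets of that graph, which gives both lower bounds at once.

The complete proof consists of Lemma 1, Lemma 2 and Theorem 3. The only outside result it uses is the NP-completeness of INDEPENDENT SET. Sections 2.4 and 2.5 are not needed for it. They show that Lemma 1 also gives short proofs of Kietz's comparison theorem and of his bound for determinate clauses.

## 2 A Framework for Generalization

A clause is a finite set of literals, and its length is the number of its literals. Our Horn clauses have the form $+(t)\leftarrow L_1,\dots,L_k$, and all their arguments are variables or constants. Such a clause is *linked* if every literal is connected to the head by a chain of literals in which neighbours share an argument. For a set $S$ of unary predicates, $S(y)$ abbreviates the list of all $v(y)$ with $v\in S$. Table 1 states the learning problem.

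> **Given:**
> - a finite, nonempty set $E^+$ of ground linked Horn clauses,
> - a hypothesis language LH,
> - the order $C\le D :\Leftrightarrow D\theta\subseteq C$ for some substitution $\theta$.
>
> **Find** an MSG, that is, an $h\in$ LH such that:
>
> (I) $h$ is a *generalization*: $e\le h$ for all $e\in E^+$.
>
> (II) If $h'\in$ LH is a generalization and $h'\le h$, then $h\le h'$.

Table 1: Learning an MSG.

We treat three settings together:

- In the *Horn setting*, LH consists of the linked Horn clauses.
- In *Helft's setting*, these clauses may also contain symmetric body literals $s\ne t$, and each example is saturated with the inequalities between its distinct constants.
- In *Plotkin's setting*, LH consists of all first-order clauses.

MSGs exist in all three [8, 11]. Our statements concern every MSG, and so in particular the reduced one.

### 2.1 The effect of being most specific

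We need one standard property of MSGs.

**Lemma 1:** If $h$ is an MSG and $g\in$ LH is a generalization with head $+(X)$, then $h\le g$.

**Proof:** Rename the variables of $g$ apart from those of $h$. In Plotkin's setting put $g'=g$. Otherwise obtain $g'$ from $g$ by replacing $X$ with the head argument of $h$. Then $h\cup g'\in$ LH. The substitutions mapping $h$ and $g$ into an example send all heads to the head of that example, so together they map $h\cup g'$ into it. Thus $h\cup g'$ is a generalization with $h\cup g'\le h$, and (II) gives $h\le h\cup g'\le g$. q.e.d.

### 2.2 Earlier approaches to the lower bounds

Earlier work uses separate arguments for length and for hardness.

For length, Kietz [9, Section 2.4] writes down the MSG of $n$ particular examples and observes that it cannot be reduced. This rests on Plotkin's product construction and on the uniqueness of reduced clauses. The analogous growth in description logics is studied by Baader, Küsters and Molitor [1] and by Baader and Turhan [2]. Ten Cate, Funk, Jung and Lutz [4, Theorem 3.2] give a short argument with cycles of prime length. It works over a fixed set of predicates, but needs an unbounded number of objects per example.

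For hardness, Kietz translates Haussler's concepts into clauses, compares the two kinds of MSG, and extracts Haussler's MSGs from Helft's [9, Theorems 1 and 4, Lemma 5]. The shortest earlier route we know reduces satisfiability to the existence of a consistent hypothesis [7, 10]; see [4, Section 5.2] for a modern version. It uses positive examples for the propositional variables, a second, negative construction for the formula, and translations in both directions between assignments and hypotheses. One then tests the MSG against the negative examples.

Below we borrow the two-object example from this work. We also borrow the familiar device of mapping small generalizations into an MSG, used for instance in [3, Theorem 5]. The step we have not found elsewhere is to read these examples as the edges of a graph. It makes the second construction unnecessary, and the length bound becomes a special case of the reduction.

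### 2.3 Learning MSGs from the edges of a graph

Let $G$ be a simple graph with vertex set $V$ and at least one edge. A set of vertices is *independent* if it omits at least one end of every edge. We use the vertices as unary predicates. For each edge $uv$, take new constants $c,a,b$ and form the example

$$e_{uv}:\qquad +(c)\leftarrow p(c,a),\ (V\setminus\{u\})(a),\ \ p(c,b),\ (V\setminus\{v\})(b).$$

Let $E_G$ be the set of these examples. An *object* of a clause is a term $y$ that occurs as the second argument of $p$ in its body. The *description* of $y$ is the set of all $v\in V$ with $v(y)$ in the body.

For instance, the path with edges $uv$ and $vw$ gives

$$
\begin{aligned}
+(c_1)&\leftarrow p(c_1,a_1),v(a_1),w(a_1),\ p(c_1,b_1),u(b_1),w(b_1),\\
+(c_2)&\leftarrow p(c_2,a_2),u(a_2),w(a_2),\ p(c_2,b_2),u(b_2),v(b_2).
\end{aligned}
$$

In the Horn setting their reduced MSG is

$$+(X)\leftarrow p(X,Y),u(Y),w(Y),\ p(X,Z),v(Z).$$

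Its descriptions $\{u,w\}$ and $\{v\}$ are the maximal independent sets of the path. The general statement is as follows.

**Lemma 2:** Let $h$ be an MSG of $E_G$. Every description in $h$ is independent in $G$, and every independent set of $G$ is contained in a description in $h$.

**Proof:** Let $y$ be an object of $h$ and $uv$ an edge. A substitution mapping $h$ into $e_{uv}$ sends $y$ to $a$ or to $b$, so the description of $y$ omits $u$ or $v$.

Now let $S$ be independent, and consider

$$g:\qquad +(X)\leftarrow p(X,Y),\ S(Y).$$

For each edge $uv$, the set $S$ omits $u$ or $v$, so $\{X/c,Y/a\}$ or $\{X/c,Y/b\}$ maps $g$ into $e_{uv}$. By Lemma 1, $g\theta\subseteq h$ for some $\theta$. Then $Y\theta$ is an object of $h$ whose description contains $S$. q.e.d.

**Theorem 3 (Kietz):** Consider examples in which one relation $p$ links exactly two objects to the head, and the objects are described by unary predicates only. In each of the three settings:

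(a) For every $n\ge1$ there are $n$ such examples, each of length $O(n)$ and over $2n$ unary predicates, all of whose MSGs have length at least $1+2^n(n+1)$.

(b) Computing an MSG of such examples is NP-hard. Indeed, given the examples and a number $k$, it is NP-hard to decide whether their MSG has an object described by at least $k$ predicates.

**Proof:** (a) Let $G$ consist of $n$ disjoint edges. Each example has $4n+1$ literals, plus three inequalities in Helft's setting. Choosing one end of each edge gives $2^n$ maximal independent sets, each of size $n$. By Lemma 2 and maximality, each of them is the description of an object of the MSG. These $2^n$ objects are distinct, and each contributes a $p$-literal and $n$ unary literals. The head is one more literal.

(b) Deciding whether a graph $G$ has an independent set of size at least $k$ is NP-complete [6], and we may assume that $G$ has an edge. The set $E_G$ can be built in polynomial time. By Lemma 2, the answer is yes exactly if an arbitrary MSG of $E_G$ has a description of size at least $k$. Given the MSG, this is decided by counting. q.e.d.

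Helft's setting can also be defined by keeping the inequalities as background knowledge and using relative subsumption. The proofs above apply unchanged. That background knowledge derives only inequalities, so all other literals must still be matched by substitution, and the clause $g$ in Lemma 2 contains no inequality.

### 2.4 The relation to graph matching

The comparison on which the original proof rests [9, Theorem 4] can be obtained in the same way. We work in Helft's setting, with examples $e_1,\dots,e_m$ that have no constant common to all of them. As in the MSGs displayed in [9], hypotheses are taken to be linked without the help of inequalities.

Following [9, Table 4], a *Haussler clause* has the form

$$+(X)\leftarrow p(X,Y),\ p(X,Z),\ X\ne Y,\ X\ne Z,\ Y\ne Z,\ \Delta,$$

where $\Delta$ is a list of atoms over $Y$ and $Z$. Only finitely many such clauses are generalizations. Let $H$ be the set of MSGs within this language. Let $\mu$ be the union of the members of $H$, with all variables except $X$ renamed apart.

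**Theorem 4 (Kietz):** Every Helft MSG $h$ satisfies $h\le\mu$. For examples as in Theorem 3, also $\mu\le h$.

**Proof:** The substitutions mapping the members of $H$ into an example agree on $X$. So $\mu$ is a generalization, and Lemma 1 gives $h\le\mu$. This part works for any number of objects, variables and relations.

For the converse, let $s$ be a tuple that chooses one object from each example. Write $\bar s$ for the opposite choice, and $A_s$ for the set of unary predicates shared by all entries of $s$. The Haussler clause with $\Delta=A_s(Y),A_{\bar s}(Z)$ is a generalization. By finiteness it maps into a member of $H$, and hence into $\mu$. Fix one such map for each unordered pair $\{s,\bar s\}$, and let $y_s$ and $y_{\bar s}$ be the images of $Y$ and $Z$.

Fix also substitutions $\theta_i$ with $h\theta_i\subseteq e_i$. By our conventions $h$ has no constants, and each variable $W$ of $h$ is of one of two kinds:

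- $W$ occurs in the head or as a first argument of $p$. Then every $\theta_i$ sends it to the head argument of $e_i$. Map $W$ to $X$.
- $W$ occurs in a unary body literal or as a second argument of $p$. Then $s=(W\theta_1,\dots,W\theta_m)$ is a tuple of objects. Map $W$ to $y_s$.

This sends the head, the $p$-literals and the unary literals of $h$ into $\mu$. The two sides of an inequality in $h$ differ under every $\theta_i$. So they are of different kinds, or they have opposite tuples. The image is therefore $X\ne y_s$ or $y_s\ne y_{\bar s}$, and both lie in $\mu$. q.e.d.

### 2.5 Determinate clauses

A clause is *determinate* if its body can be ordered so that, in each example, the values of the new variables of each literal are uniquely fixed by the earlier values. Lemma 1 also holds for determinate linked Horn clauses, since $h\cup g'$ is determinate when the body of $g'$ is listed after that of $h$.

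Kietz [9, Theorem 7], adapting Cohen, Borgida and Hirsh [5], considers the following examples for $1\le i\le n$:

$$e_i:\qquad +(a_i)\leftarrow r_i(a_i,b_i),\ r_i(b_i,a_i),\ \text{ and }\ r_j(a_i,a_i),\ r_j(b_i,b_i)\ \text{ for all } j\ne i.$$

**Theorem 5 (Kietz):** For $n\ge2$, every MSG $h$ of these examples among the determinate linked Horn clauses has at least $2^n$ variables and $n2^n$ body literals.

**Proof:** For $S=\{j_1<\dots<j_k\}\subseteq\{1,\dots,n\}$, consider

$$+(X_0)\leftarrow r_{j_1}(X_0,X_1),\dots,r_{j_k}(X_{k-1},X_k),\ r_1(X_k,Z_1),\dots,r_n(X_k,Z_n).$$

In $e_i$, the relation $r_i$ swaps the two constants and every other $r_j$ fixes them. So this clause is determinate and maps into $e_i$ in exactly one way, which sends $X_k$ to $b_i$ if and only if $i\in S$.

By Lemma 1 the clause also maps into $h$. Let $y_S$ be the image of $X_k$. By uniqueness, any substitution mapping $h$ into $e_i$ sends $y_S$ to $b_i$ if and only if $i\in S$. Hence the $2^n$ terms $y_S$ are distinct. They are variables, because the examples share no constant, and each is the first argument of at least $n$ body literals. q.e.d.

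## 3 Conclusion

An example with two objects can forbid two predicates from describing the same object of a generalization. A set of such examples is a graph, and its MSG must list the maximal independent sets of that graph. The MSG is long because there can be many of these sets, and it is hard to compute because a largest one is among them. Both parts of Kietz's main result follow at full strength, with or without inequalities.
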